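# Convergence of Distributed Dynamic Programming by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Bertsekas's convergence theorem for asynchronous distributed dynamic programming, under its original hypotheses. These are that the dynamic programming mapping is monotone, that every node computes and transmits in each time window of a fixed length, and that the initial estimates lie between a subsolution and a supersolution whose synchronous iterates converge pointwise to the solution. The proof traces a stored value back to the computation that produced it. One induction, on the number of completed computations, then replaces the separate invariance and progress arguments of the standard proof. The state space is arbitrary, values may be infinite, and no continuity or contraction property is used.

## 1. Introduction

In distributed dynamic programming, several processors update separate parts of a value function, each using whatever it last heard from the others. Bertsekas [1, Proposition 1] proved convergence of this method for a broad class of monotone problems. His proof encloses the given execution between two auxiliary executions with extreme initial conditions. It shows that these are monotone in time and then compares them with the synchronous iteration.

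The simplest proof we know of came later, from the asynchronous convergence theorem of [2] (see also [3, Section 6.2], [4, Section 2.6.1] and [5]). One constructs nested product sets $X_0\supset X_1\supset\cdots$, each mapped into the next. An induction over time shows that the process never leaves $X_0$. A second induction, over $k$, shows that each component enters $X_{k+1}$ and stays there, and that older information eventually disappears. Daggitt and Griffin [6, Section 4.1] set out these steps, in a more general model, as closure, stability and progress lemmas. They also dispense with nesting, continuing work with Zmigrod [7].

The proof given here makes two changes. First, it examines only the computation that produced the value now in a buffer. There is then no need to show that a bound, once reached, survives later updates. Second, it lets the iteration index $k$ be negative. Invariance becomes the case $k\le0$ of the convergence estimate, and the same line proves both. What remains is an observation about timing and a single induction, with no auxiliary executions and no need to show that any sequence is monotone.

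The contribution is this simpler argument; the results themselves are known. The bounding functions and the rate estimate are those of [1]. Comparing a delayed process with a time-dependent envelope is also a familiar device, and a scalar version appears in [8, Lemma 3.3]. Our negative indices play the role of a constant initial history for a delay equation. None of these works is needed in the proofs below.

Sections 2 and 3 recall the problem and the algorithm. Section 4 proves the theorem. To allow a direct comparison with the standard proof, it also shows that the same induction handles product sets and unbounded delays.

## 2. Problem Formulation

Let $S$ be a set of states, $U(x)$ the set of controls available at $x\in S$, and $F$ the set of all functions $J:S\to[-\infty,\infty]$, ordered pointwise. We are given a mapping $H(x,u,J)$ with values in $[-\infty,\infty]$ that is nondecreasing in $J\in F$. The mapping $T:F\to F$ defined by

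$$T(J)(x)=\inf_{u\in U(x)}H(x,u,J)$$

is then monotone:

$$J\le J'\quad\Longrightarrow\quad T(J)\le T(J'). \tag{1}$$

The goal is to compute $J^*$, which is assumed to be the only fixed point of $T$ in a prescribed set $\overline F\subset F$. We write $T^k$ for the $k$th iterate of $T$, with $T^0$ the identity. Shortest path problems and stochastic control problems of finite or infinite horizon have this form [1, Section 2].

## 3. A Model for Distributed Dynamic Programming

The states are divided into disjoint blocks $S_1,\dots,S_n$, with node $i$ in charge of $S_i$. Node $i$ has a set $N(i)$ of neighbors, and we put $N^+(i)=N(i)\cup\{i\}$. The neighbors supply all the outside information that the node needs: for $J,J'\in F$,

$$J=J'\text{ on }\bigcup_{j\in N^+(i)}S_j\quad\Longrightarrow\quad T(J)=T(J')\text{ on }S_i. \tag{2}$$

This is the property stated in [1] immediately after the update rules.[^1]

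For each $j\in N^+(i)$, node $i$ keeps a buffer $B_{ij}$. Its contents at time $t\ge0$ are a function $J^t_{ij}$ on $S_j$. Let $J^t_i\in F$ equal $J^t_{ij}$ on $S_j$ for $j\in N^+(i)$, and zero elsewhere. Buffers change in just two ways.

1) A *computation* by node $j$ during an interval $[s,s']$ writes the restriction of $T(J^s_j)$ to $S_j$ into $B_{jj}$ at time $s'$.

2) A *transmission* from $j\in N(i)$ to $i$ during an interval $[r,r']$ writes $J^r_{jj}$ into $B_{ij}$ at time $r'$.

These intervals lie in $[0,\infty)$ and have positive length. As is implicit in [1], only finitely many of them end by any given time, and those that write into the same buffer take place one after another.

The two assumptions of [1] are as follows.

**Assumption (A):** For some $P>0$, each time window of length $P$ contains a complete computation by every node and a complete transmission from $j$ to $i$ for every $i$ and $j\in N(i)$.

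**Assumption (B):** There are functions $\underline J,\overline J\in F$ such that $\overline F$ contains every function between them,

$$\underline J\le T(\underline J),\qquad T(\overline J)\le\overline J, \tag{3}$$

and

$$\lim_{k\to\infty}T^k(\underline J)(x)=\lim_{k\to\infty}T^k(\overline J)(x)=J^*(x),\qquad\forall x\in S. \tag{4}$$

The default value zero in $J^s_j$ plays no role. For any $V\in F$,

$$J^s_{jm}\le V\text{ on }S_m\ \text{ for all }m\in N^+(j)\quad\Longrightarrow\quad T(J^s_j)\le T(V)\text{ on }S_j. \tag{5}$$

To see this, replace the default zeros by the values of $V$, which is allowed by (2), and apply (1). The same holds with both inequalities reversed.

[^1]: Property (2) follows by changing one block at a time if $N(i)$ contains every $j\ne i$ whose block can influence $T(J)$ on $S_i$ as $J$ ranges over $F$. Testing influence only on $\overline F$ does not suffice, because the default value zero may lead outside $\overline F$. For example, take two singleton blocks, $T(J)=(\min\{J(2),1\},\,1)$, $\overline F=\{J\ge1\}$ and $\underline J=\overline J=(1,1)$. Node 1 would have no neighbors and would compute $0$ forever. So (2) is needed for the theorem, whatever the proof.

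## 4. Convergence Analysis

The following is the main theorem of [1], together with its rate estimate.

**Proposition 1:** Suppose that Assumptions (A) and (B) hold, and that $\underline J\le J^0_{ij}\le\overline J$ on $S_j$ for all $i$ and $j\in N^+(i)$. Then for all such $i,j$ and every integer $k\ge0$,

$$T^k(\underline J)\le J^t_{ij}\le T^k(\overline J)\quad\text{on }S_j,\qquad\forall t\ge2kP. \tag{6}$$

Consequently $\lim_{t\to\infty}J^t_{ij}(x)=J^*(x)$ for all $x\in S_j$.

**Proof:** Consider any buffer at time $t$. By (A), either it has not yet been written and $t<P$, or the last interval that wrote into it began no earlier than $t-P$. Apply this to $B_{ij}$. If its contents came from a transmission, apply it again to $B_{jj}$ at the start of that transmission. This leaves two possibilities:

(a) $t<2P$, and $J^t_{ij}$ is one of the initial functions $J^0_{ij}$, $J^0_{jj}$.

(b) $J^t_{ij}=T(J^s_j)$ on $S_j$, where $s\ge t-2P$ is the start of a computation that has ended by time $t$.

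Put $V_k=T^k(\overline J)$ for $k\ge0$ and $V_k=\overline J$ for $k<0$. Then

$$T(V_{k-1})\le V_k\qquad\text{for every integer }k, \tag{7}$$

by definition when $k\ge1$ and by (3) when $k\le0$. We claim that at each time $t\ge0$, every buffer satisfies

$$J^t_{ij}\le V_k\text{ on }S_j\qquad\text{for every integer }k\text{ with }2kP\le t. \tag{8}$$

We use strong induction on the number of computations that have ended by time $t$. Let $2kP\le t$.

In case (a) we have $k\le0$, so $V_k=\overline J$ and (8) is the initial condition.

In case (b), fewer computations have ended by time $s$ than by time $t$, and $2(k-1)P\le s$. By the induction hypothesis, every buffer at time $s$ is bounded above by $V_{k-1}$. Hence (5) and (7) give

$$J^t_{ij}=T(J^s_j)\le T(V_{k-1})\le V_k\qquad\text{on }S_j.$$

This proves (8), and with it the upper bound in (6). The lower bound follows by using $\underline J$ in place of $\overline J$ and reversing the inequalities between functions. Taking $k=\lfloor t/(2P)\rfloor$ in (6) and using (4) gives the limit. **Q.E.D.**

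In particular, if the two synchronous sequences both equal $J^*$ after $k$ steps, every buffer is exact from time $2kP$ onward.

The standard proof also covers unbounded delays and mappings that are not monotone. The next proposition shows that our simplification does not depend on giving up this generality. It states the product set theorem of [2] for the model of Section 3, with the non-nested hypotheses of [6, Definition 7, (SA1) and (SA2)]. We identify a function on $S$ with the list of its restrictions to the blocks.

**Proposition 2:** Let $T:F\to F$ be any mapping that satisfies (2), and suppose that every buffer is written infinitely often. Let $X_k=X_{k,1}\times\cdots\times X_{k,n}\subset F$, $k\ge0$, satisfy $T(X_0)\subset X_0$ and $T(X_k)\subset X_{k+1}$. Suppose that $J^0_{ij}\in X_{0,j}$ for every buffer. Then for each $k\ge0$ there is a time $\tau_k$ such that every buffer satisfies $J^t_{ij}\in X_{k,j}$ for all $t\ge\tau_k$.

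**Proof:** For $k\le0$ put $X_k=X_0$ and $\tau_k=0$. Then $T(X_{k-1})\subset X_k$ for every integer $k$. All these sets are nonempty, since $X_0$ contains $(J^0_{11},\dots,J^0_{nn})$. For $k\ge1$ choose $\tau_{k-1}<r_k<\tau_k$ so that every node performs a computation within $[\tau_{k-1},r_k]$ and every link carries a transmission within $[r_k,\tau_k]$.

We prove the assertion for all integers $k$ by the same induction as before. Let $t\ge\tau_k$, and trace the contents of $B_{ij}$ back through the last writes. One possibility is that $k\le0$ and $J^t_{ij}$ is an initial function, which lies in $X_{k,j}$. Otherwise $J^t_{ij}=T(J^s_j)$ on $S_j$, where $s\ge\tau_{k-1}$ is the start of a computation that has ended by time $t$. By the induction hypothesis, the buffers of node $j$ at time $s$ lie in the corresponding factors of $X_{k-1}$. They therefore extend to some $J\in X_{k-1}$. By (2), $J^t_{ij}$ is the restriction to $S_j$ of $T(J)\in X_k$. **Q.E.D.**

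For monotone $T$ satisfying (B), we may take $X_k=\{J:T^k(\underline J)\le J\le T^k(\overline J)\}$. Thus the convergence assertion of Proposition 1 still holds when (A) is replaced by the requirement that every buffer be written infinitely often.

## 5. Conclusions

Under the assumptions of [1], each stored value is either an initial value at a time before $2P$, or the result of applying $T$ to data read at most $2P$ earlier. The synchronous iterates, slowed to one step per $2P$ time units and extended as constants into the past, bound the values of the first kind and pass their bounds on to those of the second. One induction therefore gives invariance, convergence and the rate estimate together.
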